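# Global Complexity of Weighted Multiple Secant BFGS Methods for Self-Concordant Functions and Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the BFGS update with one or several secant equations, modified by a scalar weight and a damping safeguard. For every self-concordant function that has a minimizer, the resulting line search method reaches accuracy $\varepsilon$ in $O(D_0+\Lambda_0+\ln(1/\varepsilon))$ function and gradient evaluations. Here $D_0$ is the initial optimality gap, $\Lambda_0$ measures the error in the initial matrix, and the constant is absolute. Thus the term $D_0$ in the global bound for Newton's method is retained, and the cost of learning the Hessian is added to it instead of multiplying it. Secant equations beyond the current one are optional and must pass two tests. With one secant equation, the method eventually becomes the ordinary BFGS method and converges q-superlinearly.

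The same iteration minimizes a linear function over a bounded convex set in $R^n$, given an interior point, an enclosing ball, and any $\nu$-self-concordant barrier. It uses $O((n+\sqrt{n\nu})\,\mathcal L)$ values and gradients of the barrier, where $\mathcal L$ is logarithmic in $n$, $\nu$, $1/\varepsilon$ and the ratio of outer to inner radius. The method is deterministic and evaluates no Hessian. With one secant equation it needs $O(n^2)$ arithmetic operations per evaluation.

## 1. Introduction

A quasi-Newton method for minimizing a function $f$ of $n$ variables keeps a symmetric positive definite matrix $H$ in place of the Hessian. After each step it revises $H$ so that
$$H_+S=Y,$$
where the columns of $S,Y\in R^{n\times p}$ are differences of iterates and of gradients. Schnabel [1983] proved that, for $S$ of full column rank, such an $H_+$ exists exactly when $Y^TS$ is symmetric and positive definite. He introduced the generalized BFGS update
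$$H_+=H+Y(Y^TS)^{-1}Y^T-HS(S^THS)^{-1}S^TH, \tag{1.1}$$
and showed how to perturb $Y$ so that it can be used for nonquadratic $f$. His convergence theory is local: both the starting point and the starting matrix must be accurate.

The question behind that work is how much of the efficiency of Newton's method can be obtained from secant equations alone. Away from the solution, the standard of comparison is the theorem of Nesterov and Nemirovskii [1994]. If $f$ is self-concordant with minimizer $x_*$, the damped Newton method reaches $f(x)-f(x_*)\le\varepsilon$ in
$$O(D_0+\ln\ln(1/\varepsilon))\ \text{ iterations},\qquad D_0=f(x_0)-f(x_*). \tag{1.2}$$
No condition number appears in (1.2). This fact underlies the polynomial complexity of interior point methods.

There is an evident obstacle to a comparable result for secant methods. While $f$ decreases by one unit, its Hessian may change by a constant factor in all $n$ directions, and one gradient difference describes only one direction. Recomputing the Hessian by differences turns the term $D_0$ into $nD_0$ gradient evaluations.

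We show that this factor $n$ is unnecessary. At each iteration we multiply the search direction and the matrix $Y$ by the weight
$$\rho=\min\left\{1,\ \frac{c}{\nabla f(x)^TH^{-1}\nabla f(x)}\right\},\qquad c=\frac1{200}. \tag{1.3}$$
We also do not let an update reduce the curvature along the step by more than half. With a backtracking line search, the number of function and gradient evaluations is then
$$O(D_0+\Lambda_0+\ln(1/\varepsilon)). \tag{1.4}$$
For one secant equation per iteration, and with $H_*=\nabla^2f(x_*)$,
$$\Lambda_0=(x_0-x_*)^TH_0(x_0-x_*)+\operatorname{tr}(H_*^{-1}H_0)-\ln\det(H_*^{-1}H_0).$$
For a suitably small multiple $H_0$ of the identity, $\Lambda_0$ is $n$ times a logarithm of the problem data.

Our second result concerns minimizing a linear function over a bounded convex set with a $\nu$-self-concordant barrier. The same iteration solves this problem with
$$O\big((n+\sqrt{n\nu})\,\mathcal L\big) \tag{1.5}$$
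values and gradients of the barrier, where $\mathcal L$ is a single logarithm. If $\nu=O(n)$, the single secant version takes $O(n\mathcal L)$ evaluations and $O(n^3\mathcal L)$ further operations.

Global convergence of the BFGS method on convex functions goes back to Powell [1976] and Byrd and Nocedal [1989]. Gao and Goldfarb [2018, 2019] treated block updates, and step lengths for self-concordant functions. The explicit global rates of Rodomanov [2024] and Jin, Jiang, and Mokhtari [2024] depend polynomially on the ratio of upper to lower bounds for the Hessian. On the initial level set of a self-concordant function, that ratio may be exponential in $D_0$ in every affine coordinate system, as $x-\ln x$ shows. Jin and Mokhtari [2025] give affine invariant rates under a stronger form of self-concordance, which excludes logarithmic barriers. We know of no earlier bound of the form (1.4) for a secant method on all self-concordant functions.

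The closest earlier result to (1.5) is that of Vladu [2023]. His quasi-Newton interior point method uses of order $\sqrt{n\nu}$ gradients, up to logarithmic factors, on well-conditioned problems. It requires that the Hessian of the barrier vary slowly in the Frobenius norm. A general barrier may have to be multiplied by a factor of order $n$ to meet this requirement, which gives $n\sqrt\nu$. Our bound has no such hypothesis.

Updates with two secant equations occur in the conic methods of Tunçel [2001] and Dahl and Andersen [2022]. The polynomial bounds for that approach use barrier Hessians at each iteration; see Myklebust and Tunçel [2014] and Dahl, Tunçel, and Vandenberghe [2025].

Cutting plane methods need no barrier and already attain $O(n\mathcal L)$ oracle calls, so that count is not new among all methods. The deterministic method of Vaidya [1996] pays the cost of a matrix inversion per call. Lee, Sidford, and Wong [2015] and Jiang, Lee, Song, and Wong [2020] reduce the average cost to about $n^2$ with randomized data structures, the latter also using fast matrix multiplication. Given a barrier with $\nu=O(n)$, we obtain both bounds deterministically, using only updates of rank at most two.

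Section 2 states the iteration and proves the inequality on which the paper rests. We never show that $H$ approximates the current Hessian. We show instead that, with the weight (1.3), the negative term of (1.1) pays for the positive term in the distance from the iterate to every point with a sufficiently smaller function value. Section 3.1 derives (1.4), Section 3.2 proves q-superlinear convergence, and Section 3.3 derives (1.5). Section 3.4 shows how Schnabel's perturbation supplies multiple secant equations that the theory allows.

Several ingredients are borrowed. Scalar factors in secant updates appear in Huang [1970] and Oren and Luenberger [1974], and damping in Powell [1978]. The function $\operatorname{tr}-\ln\det$ is that of Byrd and Nocedal [1989]. The volume argument comes from the ellipsoid method, rank two versions of which were studied by Ech-Cherif and Ecker [1984]. Charging an unsuccessful step to an improvement of the matrix is an idea used by Dunagan and Harvey [2007] and Vladu [2023].

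## 2. A weighted multiple secant update

We write $\|\cdot\|$ for the $l_2$ norm, $N(x,r)$ for the open ball of radius $r$ about $x$, and $\|h\|_H=(h^THh)^{1/2}$. Arithmetic is exact throughout.

Let $Q\subset R^n$ be open and convex. We call $f\in C^3(Q)$ *self-concordant* if its Hessian is positive definite, $f(x)\to\infty$ as $x$ approaches a boundary point of $Q$, and
$$|\nabla^3f(x)[h,h,h]|\le2\|h\|_x^3,\qquad \|h\|_x=(h^T\nabla^2f(x)h)^{1/2}.$$
An evaluation of $f$ outside $Q$ returns $+\infty$. Define
$$\beta(v,x)=f(v)-f(x)-\nabla f(x)^T(v-x)\ge0 .$$

We use the following standard facts (Nesterov [2018], Section 5.1). Let $x\in Q$ and $\tau=\|h\|_x$. If $\tau<1$, then $x+h\in Q$ and
$$(1-\tau)^2\nabla^2f(x)\preceq\nabla^2f(x+h)\preceq(1-\tau)^{-2}\nabla^2f(x). \tag{2.1}$$
In this case $\nabla f(x+h)-\nabla f(x)=Gh$, where $G$ is the mean Hessian on the segment, and
$$(1-\tau)\nabla^2f(x)\preceq G\preceq\frac{\nabla^2f(x)}{1-\tau},\qquad \beta(x+h,x)\le-\tau-\ln(1-\tau)\le\frac{\tau^2}{2(1-\tau)}. \tag{2.2}$$
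In particular $\beta(x+h,x)\le1/5$ if $\tau\le1/2$. For any $\tau$, if $x+h\in Q$, then
$$\|h\|_{x+th}\ge\frac{\tau}{1+t\tau},\qquad 0\le t\le1, \tag{2.3}$$
and therefore
$$(\nabla f(x+h)-\nabla f(x))^Th\ge\frac{\tau^2}{1+\tau},\qquad \beta(x+h,x)\ge\tau-\ln(1+\tau)\ge\frac{\tau^2}{2(1+\tau)}. \tag{2.4}$$
Since $\tau-\ln(1+\tau)\ge\tau/2-1/5$, it follows that
$$\|v-x\|_x\le2\beta(v,x)+2/5\qquad\text{for all }x,v\in Q. \tag{2.5}$$

The first lemma compares Hessians at points that may be far apart.

**Lemma 2.1.** Let $f$ be self-concordant and $x,z\in Q$. Then $\nabla^2f(x)\preceq(4\beta(z,x)+2)^2\,\nabla^2f(z)$.

**Proof:** Let $\|h\|_z=1/2$. Then $z\pm h\in Q$, and
$$\beta(z+h,x)+\beta(z-h,x)=2\beta(z,x)+\beta(z+h,z)+\beta(z-h,z)\le2\beta(z,x)+2/5 .$$
By (2.5),
$$2\|h\|_x\le\|z+h-x\|_x+\|z-h-x\|_x\le4\beta(z,x)+8/5 .$$
The left side equals $\|h\|_x/\|h\|_z$. ■

We now state one iteration. Its input is a point $x\in Q$ with $g=\nabla f(x)\ne0$ and a symmetric positive definite $H$.

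**Algorithm 2.1.**

1. With $c=1/200$, set
$$\gamma=g^TH^{-1}g,\qquad \rho=\min\{1,c/\gamma\},\qquad d=-\rho H^{-1}g,\qquad \delta=\rho\gamma=\min\{\gamma,c\}.$$

2. Find the least integer $j\ge0$ for which $f(x+2^{-j}d)\le f(x)-2^{-j}\delta/4$. Set $s=2^{-j}d$, $x_+=x+s$, and $y=\nabla f(x_+)-g$.

3. If $\rho\,y^Ts<\frac12s^THs$, set $p=1$ and
$$H_+=H-\frac12\,\frac{Hss^TH}{s^THs}. \tag{2.6}$$
Otherwise choose an admissible pair $S,Y\in R^{n\times p}$, $1\le p\le n$, and set
$$H_+=H+\rho\,Y(Y^TS)^{-1}Y^T-HS(S^THS)^{-1}S^TH. \tag{2.7}$$

A pair is *admissible* if its first columns are $s$ and $y$ up to a common positive factor, $Y^TS$ is symmetric and positive definite, and
$$Y(Y^TS)^{-1}Y^T\preceq2\nabla^2f(x), \tag{2.8}$$
$$\frac{\det(\rho\,Y^TS)}{\det(S^THS)}\ge2^{p-1}\,\frac{\rho\,y^Ts}{s^THs}. \tag{2.9}$$

Lemma 2.2 shows that $S=s$, $Y=y$ is always admissible, so the single secant method needs no test. For $p>1$, Section 3.4 shows how to verify (2.8) from gradients. When $p=1$ and $\gamma\le c$, (2.7) is the ordinary BFGS update.

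We call $w=j+p$ the *work* of the iteration. The iteration uses $j+1\le w$ new function values and one new gradient. Apart from any search for additional secant equations, it takes $O(n^2w)$ arithmetic operations, since $H$ and $H^{-1}$ change by matrices of rank at most $2p$.

**Lemma 2.2.** Let $f$ be self-concordant. Then Algorithm 2.1 is well-defined, $\|s\|_x\le1/10$, and the pair $s,y$ is admissible. The update (2.6) is used only if $j=0$. The matrix $H_+$ is symmetric and positive definite, and
$$\det H_+\ge2^{w-2}\det H,\qquad f(x_+)\le f(x)-2^{-w-1}\delta. \tag{2.10}$$

**Proof:** Step 2 terminates because $g^Td=-\delta<0$. The second inequality in (2.10) follows from step 2 and $j\le w-1$.

Put $\sigma=-g^Ts=2^{-j}\delta$ and $\tau=\|s\|_x$. From step 2 and (2.4),
$$\tau-\ln(1+\tau)\le\beta(x_+,x)\le3\sigma/4\le3/800,$$
so $\tau\le1/10$. By (2.2), $y=Gs$ with $y^Ts\ge0.9\,\tau^2>0$. The Cauchy-Schwarz inequality gives $yy^T/y^Ts\preceq G\preceq2\nabla^2f(x)$. Thus $s,y$ is admissible.

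Suppose $j\ge1$. The rejected step $2s$ has local norm at most $1/5$, so $x+2s\in Q$. Its rejection and (2.2) give
$$3\sigma/2<\beta(x+2s,x)\le2.5\,\tau^2 .$$
Hence $y^Ts\ge0.9\,\tau^2\ge\sigma/2$. Since $s^THs=2^{-j}\rho\sigma$,
$$\rho\,y^Ts/s^THs\ge2^{j-1}. \tag{2.11}$$
So (2.6) is used only if $j=0$. In that case $w=1$, $H_+$ is positive definite, and $\det H_+=\frac12\det H$, as required. If $j=0$ and (2.7) is used, then (2.11) holds by the test in step 3.

Finally consider (2.7). Choose $Z$ so that $[S\ \ Z]$ is nonsingular and $S^THZ=0$. In this basis $H$ is block diagonal, with blocks $S^THS$ and $Z^THZ$. The leading block of $H_+$ is $\rho Y^TS$, and its Schur complement is $Z^THZ$. Therefore $H_+$ is positive definite and
$$\det H_+/\det H=\det(\rho Y^TS)/\det(S^THS).$$
By (2.9) and (2.11), this ratio is at least $2^{w-2}$. ■

An iteration that backtracks many times thus increases $\det H$ substantially. The next theorem shows that it does so while keeping distances to the points of interest under control.

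**Theorem 2.3.** Let $f$ be self-concordant, and let $x_+,H_+$ be produced by Algorithm 2.1. If $a\ge0$ and $v\in Q$ satisfies $f(v)\le f(x)+a$, then
$$\|x_+-v\|_{H_+}^2\le\|x-v\|_H^2-\frac{(g^T(x-v))^2}{4\gamma}+\rho\,(4a+1)^2 . \tag{2.12}$$

**Proof:** Let $J=g^T(x-v)$, and note that
$$\min_t\|x-v-tH^{-1}g\|_H^2=\|x-v\|_H^2-J^2/\gamma. \tag{2.13}$$
The quadratic form of $H-HS(S^THS)^{-1}S^TH$ at a vector $u$ equals $\min_z\|u-Sz\|_H^2$. The range of $S$ contains $H^{-1}g$, and $x_+-x$ is a multiple of this vector. So at $u=x_+-v$ the form is at most (2.13).

Suppose (2.7) is used. By (2.8),
$$\|x_+-v\|_{H_+}^2\le\|x-v\|_H^2-J^2/\gamma+2\rho\|x_+-v\|_x^2 .$$
We have $\beta(v,x)=f(v)-f(x)+J\le|J|+a$. From (2.5) and $\|s\|_x\le1/10$,
$$2\rho\|x_+-v\|_x^2\le2\rho\left(2|J|+2a+\tfrac12\right)^2\le16\rho J^2+\rho(4a+1)^2 .$$
Since $16\rho\le16c/\gamma<3/(4\gamma)$, (2.12) follows.

Suppose (2.6) is used. Then $j=0$, $g^T(x_+-v)=J-\delta$, and $H_+=(H-gg^T/\gamma)+gg^T/(2\gamma)$. Hence
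$$\|x_+-v\|_{H_+}^2=\|x-v\|_H^2-\frac{J^2}{\gamma}+\frac{(J-\delta)^2}{2\gamma}\le\|x-v\|_H^2-\frac{J^2}{4\gamma}+\frac{3\delta^2}{2\gamma}.$$
The last term is $\frac32\rho\delta\le\rho$. ■

The quantity $J$ is unknown to the algorithm, and near the boundary of $Q$ it may be exponentially large in the optimality gap. The proof needs no bound on it, because both terms of the update contribute a multiple of $J^2$. The weight (1.3) makes the negative multiple the larger one.

## 3. Global complexity of the weighted methods

### 3.1. Minimization of self-concordant functions

Let $f$ have the minimizer $x_*$, and let $H_*=\nabla^2f(x_*)$. We apply Algorithm 2.1 repeatedly, stopping if an iterate equals $x_*$. Quantities at iteration $k$ carry the subscript $k$, and $D_k=f(x_k)-f(x_*)$.

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Let $f$ be self-concordant with minimizer $x_*$, let $x_0\in Q$, and let $H_0$ be any symmetric positive definite matrix. Suppose $p_k\le P$ for all $k$, and define
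$$\Lambda_0=P\|x_0-x_*\|_{H_0}^2+\operatorname{tr}(H_*^{-1}H_0)-\ln\det(H_*^{-1}H_0).$$
Then for every $\varepsilon\in(0,1]$,
$$\sum_{k:\,D_k>\varepsilon}w_k\le C\,\big(D_0+\Lambda_0+\ln(1/\varepsilon)\big). \tag{3.1}$$

**Proof:** Define
$$E_k=\|x_k-x_*\|_{H_k}^2,\quad T_k=\operatorname{tr}(H_*^{-1}H_k),\quad L_k=\ln\det(H_*^{-1}H_k),\quad J_k=g_k^T(x_k-x_*).$$
By convexity $J_k\ge D_k$, and $\beta(x_*,x_k)=J_k-D_k\le J_k$. Theorem 2.3 with $v=x_*$ and $a=0$ gives
$$E_{k+1}\le E_k-\frac{J_k^2}{4\gamma_k}+\rho_k. \tag{3.2}$$

Both updates subtract from $H_k$ a matrix that is at least $g_kg_k^T/(2\gamma_k)$. The matrix added in (2.7) has rank $p_k$. By (2.8) and Lemma 2.1, it is at most $2\rho_k(4J_k+2)^2H_*$. Therefore
$$T_{k+1}\le T_k-\frac{g_k^TH_*^{-1}g_k}{2\gamma_k}+2\rho_kp_k(4J_k+2)^2. \tag{3.3}$$

Suppose first that $D_k\ge1$. Then $J_k\ge1$. Using $\rho_k\le1/(200\gamma_k)$ in (3.2-3),
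$$T_{k+1}+2PE_{k+1}\le T_k+2PE_k-\frac{PJ_k^2}{\gamma_k}\left(\frac12-\frac{2}{200}-\frac{72}{200}\right)\le T_k+2PE_k-\frac1{16\gamma_k}. \tag{3.4}$$

Suppose next that $D_k<1$. We first bound $J_k$. Let $\varphi(t)=f(x_k+t(x_*-x_k))$ and $\tau=\|x_*-x_k\|_{x_k}$. Since $\varphi'(1)=0$, (2.3) gives
$$1>D_k=\int_0^1t\,\varphi''(t)\,dt\ge\ln(1+\tau)-\frac{\tau}{1+\tau},$$
so $\tau<7$. By (2.2), $f(x_*)\le\varphi(1/14)\le f(x_k)-J_k/14+1/5$. Hence $J_k<17$.

Now let $\tau_*=\|x_k-x_*\|_{x_*}$. Applied at $x_*$, (2.5) gives $\tau_*<3$, and (2.4) then gives $\tau_*^2\le8D_k$. Since $D_k\le J_k\le(g_k^TH_*^{-1}g_k)^{1/2}\tau_*$, we have $g_k^TH_*^{-1}g_k\ge D_k/8$. Thus (3.3) yields
$$T_{k+1}\le T_k-\frac{D_k}{16\gamma_k}+10^4p_k. \tag{3.5}$$

To combine the two cases, let $m_k=\min\{1,D_k\}$. Let $U_k=T_k+2PE_k$ if $D_k\ge1$, and $U_k=T_k$ otherwise. Because $D_k$ is decreasing, (3.4-5) give
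$$U_{k+1}\le U_k-\frac{m_k}{16\gamma_k}+10^4p_k\qquad\text{for all }k. \tag{3.6}$$
Set $\eta=10^{-5}$ and
$$\Psi_k=\eta U_k-L_k-n(1+\ln\eta).$$
The inequality $t-\ln t\ge1$, applied to eigenvalues, shows that $\Psi_k\ge0$ and $\Lambda_0\ge n$. Also $\Psi_0\le\Lambda_0+11n\le12\Lambda_0$. By (2.10), $L_{k+1}\ge L_k+(w_k-2)\ln2$. Together with (3.6) and $p_k\le w_k$, this gives
$$\Psi_{k+1}\le\Psi_k-\frac{w_k}2+2-\frac{\eta\,m_k}{16\gamma_k}. \tag{3.7}$$

Call iteration $k$ *productive* if $w_k\le7$ and $\gamma_k>\eta m_k/32$. By (3.7), $w_k\le4(\Psi_k-\Psi_{k+1})$ if the iteration is not productive. If it is productive, the same bound holds with $8$ added on the right.

At a productive iteration $\delta_k=\min\{\gamma_k,c\}\ge\eta m_k/32$. By (2.10),
$$D_{k+1}\le D_k-\kappa m_k,\qquad\kappa=2^{-13}\eta.$$
Let $\chi(D)=D$ for $D\ge1$, and $\chi(D)=1+\ln D$ for $D<1$. This function is increasing and concave, with derivative $1/\min\{1,D\}$. So each productive iteration lowers $\chi(D_k)$ by at least $\kappa$. The number of productive iterations with $D_k>\varepsilon$ is therefore at most $1+(D_0+\ln(1/\varepsilon))/\kappa$.

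Summing over any finite initial sequence of iterations with $D_k>\varepsilon$ gives
$$\sum w_k\le48\Lambda_0+8+8\,(D_0+\ln(1/\varepsilon))/\kappa ,$$
which proves (3.1). ■

A starting matrix that is too small enters (3.1) only through a logarithm. This leads to the following explicit form.

**Corollary 3.2.** Let $f$ be self-concordant, and suppose
$$N(x_0,r)\subset\{x\in Q:f(x)<f(x_0)+1\}\subset N(x_0,R). \tag{3.8}$$
If $H_0=R^{-2}I$, the total work needed to reach $D_k\le\varepsilon$, for $\varepsilon\in(0,1]$, is
$$O\left(D_0+n\ln\frac{(D_0+2)R}{r}+\ln\frac1\varepsilon\right).$$

**Proof:** The level set in (3.8) is bounded, so $x_*$ exists. The set contains the ellipsoid $\|v-x_*\|_{x_*}\le1/2$, and therefore $H_*^{-1}\preceq4R^2I$. If $\|h\|<r$, then (2.5) gives $\|x_0\pm h-x_*\|_{x_*}\le2D_0+3$, so $\|h\|_{x_*}\le2D_0+3$. Thus
$$(2R)^{-2}I\preceq H_*\preceq((2D_0+3)/r)^2I. \tag{3.9}$$
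With $P=n$ we obtain $\Lambda_0\le5n+2n\ln((2D_0+3)R/r)$, and Theorem 3.1 applies. ■

### 3.2. Superlinear convergence

The weight and the damping become inactive without any switching rule. The last part of the proof below follows Byrd and Nocedal [1989] and Dennis and Moré [1974].

**Theorem 3.3.** Let the assumptions of Theorem 3.1 hold, with $p_k=1$ and $x_k\ne x_*$ for all $k$. Then for all sufficiently large $k$, $\rho_k=1$, $j_k=0$, and $H_{k+1}$ is the ordinary BFGS update of $H_k$. The sequence $\{x_k\}$ converges to $x_*$ q-superlinearly.

**Proof:** The method is affine invariant, so we may take $H_*=I$. By Theorem 3.1, $D_k\to0$ r-linearly. Its proof shows that $\|x_k-x_*\|^2\le8D_k$ once $D_k<1$. Write $y_k=G_ks_k$ as in (2.2), and let $\epsilon_k=\|G_k-I\|$. By (2.1), $\sum\epsilon_k<\infty$.

Let $\psi_k=T_k-L_k\ge n$, and put
$$q_k=\frac{s_k^TH_ks_k}{\|s_k\|^2},\qquad \bar q_k=\frac{\|H_ks_k\|^2}{s_k^TH_ks_k}\ge q_k .$$
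Take $k$ so large that $\epsilon_k\le0.1$ and $D_k<c/64$. There are three cases.

(a) If $\rho_k<1$, then $\delta_k=c$, and step 2 gives $2^{-j_k}c/4\le D_k$. Hence $j_k\ge5$. The trace rises by at most $\|y_k\|^2/y_k^Ts_k\le1.1$, while $L_k$ rises by at least $4\ln2$. So $\psi_{k+1}\le\psi_k-1$.

(b) If $\rho_k=1$ and (2.6) is used, then $q_k>2(1-\epsilon_k)\ge1.8$. So $\psi_{k+1}=\psi_k-\bar q_k/2+\ln2\le\psi_k-0.2$.

(c) Otherwise the update is the ordinary BFGS update, and
$$\psi_{k+1}\le\psi_k+\epsilon_k-\ln(1-\epsilon_k)-(\bar q_k-q_k)-(q_k-1-\ln q_k).$$

Since $\psi_k$ is bounded below, cases (a) and (b) occur only finitely often, and $q_k\to1$, $\bar q_k\to1$. Consequently
$$\|(H_k-I)s_k\|^2/\|s_k\|^2=q_k\bar q_k-2q_k+1\to0 .$$
For large $k$ we have $H_kd_k=-g_k$, and $d_k$ is parallel to $s_k$. It follows that
$$d_k=-g_k+o(\|g_k\|)=-(x_k-x_*)+o(\|x_k-x_*\|).$$
By Taylor's theorem, $f(x_k+d_k)-f(x_k)=-(\frac12+o(1))\,\delta_k$. Thus $j_k=0$ for large $k$, and $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$. ■

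### 3.3. An interior point method without Hessians

Now let $Q$ be bounded, and let $F$ be a *$\nu$-self-concordant barrier* for $Q$, with $\nu\ge1$. This means that $F$ is self-concordant and $(\nabla F(x)^Th)^2\le\nu\,h^T\nabla^2F(x)h$ for all $x\in Q$ and all $h$. For all $z,v\in Q$ one then has
$$\nabla F(z)^T(v-z)<\nu,\qquad F(v)\ge F(z)-\nu\ln\left(1-\frac{\nabla F(z)^T(v-z)}{\nu}\right) \tag{3.10}$$
(Nesterov [2018], Section 5.3).

We wish to minimize $b^Tx$ over $Q$, given a point $x_0\in Q$ and a ball about $x_0$ that contains $Q$. After scaling we may assume that
$$\|b\|=1,\qquad N(x_0,r)\subset Q\subset N(x_0,1). \tag{3.11}$$
The algorithm does not need to know $r$.

As in Nesterov and Nemirovskii [1994], we move first toward the minimizer of $F$ and then toward the solution. Let
$$\theta=\min\left\{\tfrac14,\ \tfrac12\sqrt{n/\nu}\right\}.$$
Define $\ell_i=-(1-\theta)^i\nabla F(x_0)$ for $i=0,\dots,m'$, where $m'$ is the first index with $\|\ell_i\|\le1/4$. Then define $\ell_i=\frac14(1+\theta)^{i-m'-1}b$ for $i=m'+1,\dots,m$, where $m$ is the first of these indices with $\|\ell_i\|\ge2(n+\nu)/\varepsilon$. Set $f_i(x)=\ell_i^Tx+F(x)$.

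**Algorithm 3.1.**

1. Set $x=x_0$ and $H=I$.

2. For $i=0,\dots,m$, perform the following stage.

   2.1. Apply Algorithm 2.1 to $f_i$ repeatedly, until the weights $\rho$ used in this stage sum to at least $n$, or $\nabla f_i(x)=0$.

   2.2. Replace $H$ by $H/1300$.

3. Return $x$.

The algorithm makes no test of proximity to the central path. The sum of the weights takes the place of such a test.

Let $z_i$ be the minimizer of $f_i$, and define
$$\Delta_i(v)=f_i(v)-f_i(z_i),\qquad Q_i=\{v\in Q:\Delta_i(v)\le n\}.$$

**Lemma 3.4.** For $0\le i<m$ and all $v\in Q$,
$$\Delta_{i+1}(v)\le2\Delta_i(v)+n,\qquad \Delta_i(v)\le2\Delta_{i+1}(v)+n. \tag{3.12}$$
Furthermore $Q_{i+1}\subset z_i+3(Q_i-z_i)$ and $\operatorname{vol}Q_{i+1}\ge3^{-n}\operatorname{vol}Q_i$.

**Proof:** If $i=m'$, then $\|\ell_{i+1}-\ell_i\|\le1/2$. So $f_{i+1}-f_i$ varies by at most $1$ on $Q$, and (3.12) holds.

Otherwise $\ell_{i+1}=(1\pm\theta)\ell_i$. Let $u=\ell_i^T(v-z_i)$. Since $\nabla F(z_i)=-\ell_i$, (3.10) gives $\Delta_i(v)\ge u-\nu\ln(1+u/\nu)$. For $|t|\le1/2$ we have
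$$\ln(1+u/\nu)\le(1-t)(1+u/\nu)-1-\ln(1-t),\qquad -t-\ln(1-t)\le t^2 .$$
Hence
$$tu\le\Delta_i(v)+\nu t^2,\qquad|t|\le1/2. \tag{3.13}$$
Taking $t=\pm2\theta$ gives $\theta|u|\le(\Delta_i(v)+n)/2$. Therefore
$$\tfrac12\Delta_i(v)-\tfrac n2\le f_{i+1}(v)-f_{i+1}(z_i)\le\tfrac32\Delta_i(v)+\tfrac n2 .$$
The left inequality at $v=z_{i+1}$ shows that $0\le\Delta_{i+1}(z_i)\le n/2$. Adding $\Delta_{i+1}(z_i)$ to the middle term proves (3.12).

By (3.12), $\Delta_i\le3n$ on $Q_{i+1}$. Convexity then gives $z_i+(v-z_i)/3\in Q_i$ for $v\in Q_{i+1}$, which is the stated inclusion. The same argument with $i$ and $i+1$ interchanged gives the volume bound. ■

**Theorem 3.5.** Let $F$ be a $\nu$-self-concordant barrier for $Q$, let (3.11) hold, and let $\varepsilon\in(0,1]$. Then Algorithm 3.1 returns $x\in Q$ with $b^Tx-\inf_{v\in Q}b^Tv\le\varepsilon$. For any admissible choices of secant equations, its total work satisfies
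$$\sum_kw_k\le C'\,(n+\sqrt{n\nu})\,\ln\frac{n+\nu}{r\varepsilon}, \tag{3.14}$$
where $C'$ is an absolute constant.

**Proof:** We claim that at the beginning of each stage $i$ that is reached,
$$\Delta_i(x)\le3n,\qquad\|v-x\|_H^2\le n^3\quad\text{for all }v\in Q_i. \tag{3.15}$$
This holds for $i=0$, by (3.11) and $z_0=x_0$. Assume that it holds for stage $i$.

The weights used in the stage sum to less than $n+1\le2n$. Every $v\in Q_i$ satisfies $f_i(v)\le f_i(x)+n$ at every iterate $x$. Theorem 2.3 with $a=n$ therefore shows that, throughout step 2.1,
$$\|v-x\|_H^2\le n^3+2n(4n+1)^2\le51n^3\qquad\text{for all }v\in Q_i. \tag{3.16}$$

Suppose the stage ends at $\bar x$. If $\nabla f_i(\bar x)=0$, then $\Delta_i(\bar x)=0$. Otherwise apply Theorem 2.3 with $v=z_i$ and $a=0$. At each iteration of the stage, $g_k^T(x_k-z_i)\ge\Delta_i(x_k)\ge\Delta_i(\bar x)$ and $1/(4\gamma_k)\ge50\rho_k$. The weights sum to at least $n$, so summing (2.12) gives
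$$0\le n^3-50\,n\,\Delta_i(\bar x)^2+2n .$$
In either case
$$\Delta_i(\bar x)\le n. \tag{3.17}$$

If $i<m$, (3.12) now gives $\Delta_{i+1}(\bar x)\le3n$. By Lemma 3.4, each $v\in Q_{i+1}$ equals $3v'-2z_i$ for some $v'\in Q_i$. So (3.16) gives $\|v-\bar x\|_H^2\le25\cdot51n^3<1300n^3$ before step 2.2. This proves (3.15) for stage $i+1$.

Next we count the work. Let $V$ be the volume of the unit ball, and during step 2.1 of stage $i$ define
$$\Phi=n\ln(51n^3)-\ln\det H-2\ln(\operatorname{vol}Q_i/V).$$
By (3.16), $Q_i$ lies in an ellipsoid of volume $V(51n^3)^{n/2}(\det H)^{-1/2}$. Hence $\Phi\ge0$. By (2.10), an iteration changes $\Phi$ by at most $-(w_k-2)\ln2$. By Lemma 3.4, passing to the next stage raises $\Phi$ by at most $n\ln(9\cdot1300)<10n$.

We also need the initial value $\Phi_0$. The first inequality in (3.10) gives $\|\nabla F(x_0)\|\le\nu/r$, and $\|\nabla F\|\le2\nu/r$ on $N(x_0,r/2)$. Thus $\|\nabla f_0\|\le3\nu/r$ on that ball, and $Q_0\supset N(x_0,r/(3\nu))$. It follows that
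$$\Phi_0\le n\ln(51n^3)+2n\ln(3\nu/r).$$

Call an iteration *short* if $w_k\le3$. A stage has at most $n$ iterations with $\rho_k=1$. A short iteration with $\rho_k<1$ has $\delta_k=c$, so by (2.10) it lowers $f_i$ by at least $1/3200$. By (3.15), a stage therefore has at most $9601n$ short iterations.

We have $w_k\le2(w_k-2)+3$ for short iterations, and $w_k\le2(w_k-2)$ for all others. Over any finite initial part of the computation, then,
$$\sum w_k\le\frac{2}{\ln2}\,(\Phi_0+10nm)+3\cdot9601\,n(m+1). \tag{3.18}$$
In particular, every stage ends. Since $\|\ell_0\|\le\nu/r$,
$$m+1=O\left(\theta^{-1}\ln\frac{n+\nu}{r\varepsilon}\right).$$
Also $n/\theta=\max\{4n,2\sqrt{n\nu}\}$. So (3.18) proves (3.14).

It remains to check the accuracy of the returned point $x$. The derivation of (3.13) applies also to $i=m$. With $t=1/2$ and (3.17), it gives $\ell_m^T(x-z_m)\le2n+\nu/2$. By (3.10), $\ell_m^T(z_m-v)<\nu$ for all $v\in Q$. Adding these inequalities and dividing by $\|\ell_m\|\ge2(n+\nu)/\varepsilon$ gives $b^T(x-v)\le\varepsilon$. ■

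Theorem 3.5 also improves Corollary 3.2 when the initial gap is much larger than $n$ and an upper bound for it is known.

**Corollary 3.6.** Let $f$ be self-concordant and satisfy (3.8). Suppose $R$ and a number $\bar D\ge\max\{1,D_0\}$ are given. Then for $\varepsilon\in(0,1]$, a point with $f(x)-f(x_*)\le\varepsilon$ can be found with
$$O\left(\Big(n+\sqrt{n\bar D}\Big)\ln\frac{(n+\bar D)R}{r}+\ln\frac1\varepsilon\right)$$
function and gradient evaluations, and $O(n^2)$ times that many arithmetic operations.

**Proof:** Scale so that $R=1$, and use one secant equation throughout. On the level set in (3.8), let $\sigma(x)=f(x_0)+1-f(x)$ and $\phi=-\ln\sigma$. Then $0<\sigma\le\bar D+1$.

We recall a standard calculation (Nesterov [2018], Section 5.1). Along a line, put $A=f''/\sigma$ and $B=|f'|/\sigma$, and normalize the direction so that $\phi''=A+B^2=1$. Then $(\phi')^2\le1$, and
$$|\phi'''|\le2\sqrt\sigma A^{3/2}+B(2+A)\le2\sqrt{1+\sigma}\,\left(A^3+\tfrac14(1-A)(2+A)^2\right)^{1/2}\le2\sqrt{1+\sigma}.$$
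So $F=\nu\phi$, with $\nu=\bar D+2$, is a $\nu$-self-concordant barrier for the level set. Its minimizer is $x_*$.

Run stages $0,\dots,m'$ of Algorithm 3.1, which do not involve $b$. Their work is bounded by (3.14) with $\varepsilon=1$. By (3.17) and $\|\ell_{m'}\|\le1/4$, they end at a point $\bar x$ with $F(\bar x)-F(x_*)\le n+1$. Moreover
$$F(\bar x)-F(x_*)=-\nu\ln\left(1-\frac{f(\bar x)-f(x_*)}{\sigma(x_*)}\right)\ge f(\bar x)-f(x_*).$$
Now apply Theorem 3.1 to $f$, starting from $\bar x$ and the identity matrix. The initial gap is at most $n+1$. By (3.9) and $\|\bar x-x_*\|\le2$, the corresponding $\Lambda_0$ is $O(n\ln((\bar D+2)/r))$. Adding the two bounds gives the result. ■

### 3.4. Forming admissible multiple secant equations

Condition (2.9) can be checked directly, but (2.8) involves the unknown Hessian. We now give a sufficient condition for (2.8) that uses only points and gradients.

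Let $u_1=x$, and let $u_2,\dots,u_p\in Q$ be other points, different from $x_+$, at which the gradient is known. Past iterates are the natural candidates. Put
$$s^{(i)}=x_+-u_i,\qquad y^{(i)}=\nabla f(x_+)-\nabla f(u_i),\qquad\mu_i=\big((y^{(i)})^Ts^{(i)}\big)^{1/2},\qquad\mu=\max_i\mu_i .$$
Let $S$ and $Y$ have the columns $s^{(i)}/\mu_i$ and $y^{(i)}/\mu_i$. The matrix $W=S^TY$ is generally not symmetric. Let $M$ be the symmetric matrix that agrees with $W$ on and below the diagonal, and define
$$\tilde Y=YW^{-1}M. \tag{3.19}$$
This is the weighted perturbation proposed in Section 3.5 of Schnabel [1983].

**Theorem 3.7.** Let $f$ be self-concordant and $p\ge2$. Suppose the smallest eigenvalue $\lambda$ of $M$ satisfies
$$\lambda\ge30\,p\,\mu. \tag{3.20}$$
Then $W$ is nonsingular, and the pair $S,\tilde Y$ is admissible whenever it satisfies (2.9).

**Proof:** By affine invariance we may take $\nabla^2f(x_+)=I$. The diagonal entries of $M$ equal $1$, so $\lambda\le1$ and $\mu\le1/60$.

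By (2.4), $\|s^{(i)}\|\le\mu_i+\mu_i^2\le1.02\,\mu_i$. By (2.2), $\|y^{(i)}-s^{(i)}\|\le1.04\,\mu\|s^{(i)}\|$. Let $E=Y-S$. The columns of $S$ and $Y$ have norm at most $1.04$, and those of $E$ have norm at most $1.07\mu$. So every entry of $S^TE$ and of $E^TY$ is at most $1.2\mu$ in magnitude.

Since $W-W^T=S^TE-E^TS$ and $Y^TY-W=E^TY$, we obtain
$$\|W-M\|\le2.4\,p\mu\le0.08\lambda,\qquad\|Y^TY-M\|\le3.6\,p\mu\le0.12\lambda .$$
Thus $W$ is nonsingular, $\|M^{1/2}W^{-1}M^{1/2}\|\le1/0.92$, and $\|YM^{-1/2}\|^2\le1.12$.

From (3.19), $S^T\tilde Y=M$, which is symmetric and positive definite. The first columns of $M$ and $W$ agree, so the first columns of $\tilde Y$ and $Y$ agree. Finally,
$$\|\tilde YM^{-1}\tilde Y^T\|=\|YW^{-1}M^{1/2}\|^2\le1.12/0.92^2<1.33 .$$
By (2.1) and $\|s^{(1)}\|\le0.017$, we have $I\preceq1.04\,\nabla^2f(x)$. This proves (2.8). ■

One may therefore start with the current secant equation and append others as long as (3.20) and (2.9) hold. The bounds (3.1) and (3.14) count every secant equation imposed. A run that imposes $\bar p$ equations per iteration on average thus takes at most $1/\bar p$ times the stated bound in iterations.

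We have not proved that additional equations pass these tests often, or that they lower the worst-case order. The bounds already hold with one equation. The constants in the proofs are large, and we have made no attempt to reduce them or to test the methods computationally. We also leave open whether the unweighted BFGS method satisfies a bound of the form (1.4), since the cancellation in Theorem 2.3 depends on the weight.

## 4. References

R. H. Byrd and J. Nocedal [1989], "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", *SIAM Journal on Numerical Analysis* 26, pp. 727-739.

J. Dahl and E. D. Andersen [2022], "A primal-dual interior-point algorithm for nonsymmetric exponential-cone optimization", *Mathematical Programming* 194, pp. 341-370.

J. Dahl, L. Tunçel, and L. Vandenberghe [2025], "New complexity bounds for primal-dual interior-point algorithms in conic optimization", arXiv:2509.10263.

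J. E. Dennis Jr. and J. J. Moré [1974], "A characterization of superlinear convergence and its application to quasi-Newton methods", *Mathematics of Computation* 28, pp. 549-560.

J. Dunagan and N. J. A. Harvey [2007], "Iteratively constructing preconditioners via the conjugate gradient method", *Proceedings of the 39th ACM Symposium on Theory of Computing*.

A. Ech-Cherif and J. G. Ecker [1984], "A class of rank-two ellipsoid algorithms for convex programming", *Mathematical Programming* 29, pp. 187-202.

W. Gao and D. Goldfarb [2018], "Block BFGS methods", *SIAM Journal on Optimization* 28, pp. 1205-1231.

W. Gao and D. Goldfarb [2019], "Quasi-Newton methods: superlinear convergence without line searches for self-concordant functions", *Optimization Methods and Software* 34, pp. 194-217.

H. Y. Huang [1970], "Unified approach to quadratically convergent algorithms for function minimization", *Journal of Optimization Theory and Applications* 5, pp. 405-423.

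H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong [2020], "An improved cutting plane method for convex optimization, convex-concave games, and its applications", *Proceedings of the 52nd ACM Symposium on Theory of Computing*.

Q. Jin, R. Jiang, and A. Mokhtari [2024], "Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search", *Advances in Neural Information Processing Systems* 37.

Q. Jin and A. Mokhtari [2025], "Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance", preprint.

Y. T. Lee, A. Sidford, and S. C. Wong [2015], "A faster cutting plane method and its implications for combinatorial and convex optimization", *Proceedings of the 56th IEEE Symposium on Foundations of Computer Science*.

T. Myklebust and L. Tunçel [2014], "Interior-point algorithms for convex optimization based on primal-dual metrics", arXiv:1411.2129.

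Yu. Nesterov [2018], *Lectures on Convex Optimization*, second edition, Springer, Cham.

Yu. Nesterov and A. Nemirovskii [1994], *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia.

S. S. Oren and D. G. Luenberger [1974], "Self-scaling variable metric (SSVM) algorithms, Part I", *Management Science* 20, pp. 845-862.

M. J. D. Powell [1976], "Some global convergence properties of a variable metric algorithm for minimization without exact line searches", in *Nonlinear Programming*, SIAM-AMS Proceedings 9, pp. 53-72.

M. J. D. Powell [1978], "A fast algorithm for nonlinearly constrained optimization calculations", in *Numerical Analysis*, Lecture Notes in Mathematics 630, Springer, pp. 144-157.

A. Rodomanov [2024], "Global complexity analysis of BFGS", preprint.

R. B. Schnabel [1983], "Quasi-Newton methods using multiple secant equations", Technical Report CU-CS-247-83, Department of Computer Science, University of Colorado at Boulder.

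L. Tunçel [2001], "Generalization of primal-dual interior-point methods to convex optimization problems in conic form", *Foundations of Computational Mathematics* 1, pp. 229-254.

P. M. Vaidya [1996], "A new algorithm for minimizing convex functions over convex sets", *Mathematical Programming* 73, pp. 291-341.

A. Vladu [2023], "Interior point methods with a gradient oracle", arXiv:2304.04550.
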